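# A Sharp Union Bound for Weighted Stochastic Constraints in QCQPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The quantile-based formulation of a quadratically constrained quadratic program (QCQP) with stochastic constraints requires every weighted average of the constraints to hold with high probability. We ask how much of this requirement follows from the individual constraints alone. Suppose that each of $m$ constraints fails with probability at most $\varepsilon$, and that the uncertainty is log-concave but not necessarily symmetric. We prove that the worst-case failure probability of a weighted average is $\varepsilon+\frac{m-1}{2m}\varepsilon^2+O(\varepsilon^3)$, uniformly in $m$. The best earlier bound that we know of is $e\varepsilon$. We also find the second-order term for unequal levels, and the exact worst case for two constraints. As a consequence, one semi-definite program built from a number of samples logarithmic in $m$ controls all weighted averages at once. The results extend to some heavy-tailed distributions and to floating bodies.**

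## I. Introduction

We study the QCQP

$$\min_{x\in\mathbb R^n} x^TM_0x,\quad \text{s.t. } x^TM_ix\ge \xi_i,\quad \forall i\in[m], \tag{1}$$

where the matrices $M_i$ are symmetric and $[m]:=\{1,\dots,m\}$. The random vector $\xi$ has an unknown distribution $\mathbb P^0$, from which we observe independent samples $\xi^1,\dots,\xi^S$. Replacing $xx^T$ by a matrix $X\succeq0$ gives a semi-definite program (SDP), which is exact for several classes of graph-structured problems [1]. We write $y(X):=(\langle M_i,X\rangle)_{i\in[m]}$.

A *weight vector* is a nonnegative vector whose entries sum to one. Brock, Zhang, Mulvaney Kemp, Lavaei and Sojoudi [2] proposed to look for a matrix $X$ such that

$$\mathbb P^0\left[\omega^T\xi>\omega^Ty(X)\right]\le\varepsilon\quad\text{for every weight vector }\omega. \tag{2}$$

As in [2], we call each weighted inequality a *budget*. Their formulation requires $\omega^Ty(X)$ to be at least the $k$-th smallest of $\omega^T\xi^1,\dots,\omega^T\xi^S$ for every $\omega$. It is solved by a cutting-plane method that calls a mixed-integer program in each iteration; see also [3] for joint chance constraints. Their baseline checks only the unit vectors:

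$$\min_{X\succeq0}\ \langle M_0,X\rangle,\quad\text{s.t. }\langle M_i,X\rangle\ge\xi_i^{(k)},\quad\forall i\in[m], \tag{3}$$

where $\xi_i^{(k)}$ is the $k$-th smallest sample of coordinate $i$.

This comparison suggests a question. *If constraint $i$ fails with probability at most $\varepsilon_i$, how often can a budget fail?*

For general distributions, the union bound $\sum_i\varepsilon_i$ cannot be improved: take $y(X)=0$, and let $\xi$ equal the unit vector $e_i$ with probability $\varepsilon_i$ and vanish otherwise. For very heavy tails, averaging can be harmful at every level [4]. At the other extreme, suppose that $\xi$ is log-concave and centrally symmetric, and that all levels are below $1/2$. Then no budget fails with probability above $\max_i\varepsilon_i$. This follows from the convexity of floating bodies, due to Meyer and Reisner and to Ball; see [5]–[7].

That convexity already fails for a triangle [8]. Without symmetry, the best bound that we know of is $e\max_i\varepsilon_i$. It comes from Grünbaum's inequality, is implicit in Theorem 1.1 of [9], and is what the conditional value-at-risk approximation [10] yields. We remove the factor $e$ and determine the leading term of the remaining loss under the following assumption.

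**Assumption 1.** *We can write $\xi=\zeta/\zeta_0$, where $(\zeta_0,\zeta)\in\mathbb R^{1+m}$ is log-concave and $\zeta_0>0$ almost surely.*

Taking $\zeta_0=1$ gives all log-concave distributions, with arbitrary skewness and dependence. The assumption also covers multivariate Student distributions with at least one degree of freedom.

Our main result (Theorem 6) is that the worst-case failure probability of a budget is

$$\max_{\theta}\Big\{\sum\nolimits_i\theta_i\varepsilon_i+\sum\nolimits_{i<j}\theta_i\theta_j\varepsilon_i\varepsilon_j\Big\}+O\big(\max\nolimits_i\varepsilon_i^3\big),$$

where $\theta$ ranges over weight vectors and the implied constant is absolute. For $m=2$, we find the worst case exactly (Theorem 7). For $m\ge3$, we do not determine the terms beyond second order.

The proof applies Ball's convex bodies [11] to pairs of constraints, and combines the pairwise estimates by a maximum principle on the set of weights. This step is modeled on Jung's theorem [12], where the factor $(m-1)/(2m)$ also appears, and on the weight shifting of Motzkin and Straus [13].

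Section II proves the bounds. Section III gives a finite-sample guarantee for problem (3) and several examples, one of which refutes a conjecture of [2]. Section IV states what remains open.

## II. Failure Probability of Budgets

Under Assumption 1, the vector $Z:=\zeta-\zeta_0\,y(X)$ is log-concave, and $\omega^TZ$ has the same sign as $\omega^T(\xi-y(X))$. Our question therefore concerns the following quantity.

**Definition 1** (Worst-case Failure Probability)**.** *For $\varepsilon_1,\dots,\varepsilon_m\in(0,1)$, let*

$$\phi(\varepsilon_1,\dots,\varepsilon_m):=\sup\ \mathbb P[\omega^TZ>0],$$

*where the supremum is over weight vectors $\omega$ and log-concave random vectors $Z\in\mathbb R^m$ with $\mathbb P[Z_i>0]\le\varepsilon_i$ for all $i\in[m]$.*

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\varepsilon_0>0$ is a sufficiently small absolute constant. We write $|\cdot|$ for the Euclidean norm, $\|N\|:=(\mathbb EN^2)^{1/2}$, and $t_\pm:=\max\{\pm t,0\}$.

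Log-concavity is preserved by affine maps, independent sums, and conditioning on convex sets. We also use four published facts.

- **(F1)** (Grünbaum; [14, Lemma 2.2.6]) A real log-concave variable $N$ satisfies $\mathbb P[N\ge\mathbb EN]\ge1/e$.
- **(F2)** (Fradelizi; [14, Theorem 2.2.2]) A log-concave density on $\mathbb R^d$ is everywhere at most $e^d$ times its value at the mean.
- **(F3)** (See [15].) For $d\le3$, a log-concave density on $\mathbb R^d$ with zero mean and identity covariance is at most $Ce^{-|x|/C}$.
- **(F4)** (Ball [11]; see [14, Section 2.5] for non-even densities.) Let $f$ be a positive log-concave density on $\mathbb R^2$. Then $x\mapsto\big(2\int_0^\infty rf(rx)\,dr\big)^{-1/2}$ is the gauge of a convex body $K$, which we call the *Ball body* of $f$.

By polar coordinates, the probability under $f$ of a cone with apex at the origin equals the area of its intersection with $K$.

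We record two consequences. Conditionally on $\omega^TZ>0$, some coordinate of $Z$ has positive mean. Hence (F1) gives the known bound

$$\phi(\varepsilon_1,\dots,\varepsilon_m)\le e\max\nolimits_i\varepsilon_i. \tag{4}$$

Also, a real log-concave variable $N$ satisfies

$$\mathbb P[|N|\le r]\ge1/2\quad\Longrightarrow\quad\|N\|\le Cr. \tag{5}$$

Indeed, (F3) bounds its standard deviation by $Cr$, and Chebyshev's inequality then bounds its mean.

We begin with the examples behind our lower bounds. For a weight vector $c=(c_0,\dots,c_m)$, define

$$v_l(c):=\prod\nolimits_{j\ne l}(1-c_j),\quad l\in\{0,\dots,m\}.$$

**Lemma 1.** *If $0<c_0<1$, there is a log-concave vector $Z\in\mathbb R^m$ such that*

$$\mathbb P[Z_i>0]=v_i(c)\quad\forall i\in[m],\qquad \mathbb P\Big[\sum\nolimits_{i\in[m]}c_iZ_i>0\Big]=1-v_0(c).$$

*Proof.* Let $E_0,\dots,E_m$ be independent exponential variables with rates $1-c_0,\dots,1-c_m$. Set

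$$Z_l:=E_l-\sum\nolimits_{j=0}^mc_jE_j,\quad l\in\{0,\dots,m\}.$$

Since $(1-c_l)E_l$ has rate one,

$$\mathbb P[Z_l>0]=\prod\nolimits_{j\ne l}\mathbb Ee^{-c_jE_j}=v_l(c).$$

The second claim follows from $\sum_{i\in[m]}c_iZ_i=-c_0Z_0$. □

For the upper bounds, we work with smooth distributions.

**Definition 2** (Regular Vectors and Stationary Forms)**.** *A random vector $Y$ is regular if it is the sum of a log-concave vector and an independent nondegenerate Gaussian vector. A nonzero linear form $L=u^TY$ is stationary if $\frac{d}{ds}\mathbb P[L+sL'>0]$ vanishes at $s=0$ for every linear form $L'$ of $Y$. Equivalently, $\mathbb E[Y\mid L=0]=0$.*

A regular vector has a positive smooth log-concave density whose derivatives decay exponentially. This justifies all differentiations below. Surjective affine images of regular vectors are regular.

It suffices to prove our upper bounds for regular vectors, since the bounds are continuous in the levels. To see this, replace $Z$ by $Z-\delta\mathbf 1+\sigma G$, with $G$ an independent standard Gaussian vector. For small $\sigma$, the new levels are at most $\varepsilon_i+\delta$. As $\sigma\to0$, the lower limit of the new budget failure probability is at least $\mathbb P[\omega^TZ>\delta]$. Now let $\delta\to0$.

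The next lemma uses Dupin's classical link between extremal caps and centroids of sections; see [8]. For forms $L_i$ and a weight vector $\theta$, we write $L_\theta:=\sum_i\theta_iL_i$.

**Lemma 2.** *Let $Z$ be regular with $\mathbb P[Z_i>0]\le\varepsilon_i<1/e$ for all $i$, and let $\omega$ be a weight vector. There are a set $I\subset[m]$, distinct linear forms $(L_i)_{i\in I}$ of a translate of $Z$, and a positive weight vector $\theta^*$ on $I$ such that*

$$\mathbb EL_i=-1,\qquad\mathbb P[L_i>0]=\varepsilon_i,\qquad\mathbb P[\omega^TZ>0]\le\mathbb P[L_{\theta^*}>0].$$

*Moreover, $L_{\theta^*}$ and all $L_i$ are stationary.*

*Proof.* Put $\bar Z:=Z-\mathbb EZ$ and $F(u):=\mathbb P[u^T\bar Z>1]$. The function $F$ is continuous. For $u\ne0$, its gradient is a positive multiple of

$$z_u:=\mathbb E[\bar Z\mid u^T\bar Z=1],$$

and $u^Tz_u=1$. By (F1), $\liminf_{|u|\to\infty}F(u)\ge1/e$, so the sets $\mathcal A_i:=\{F\le\varepsilon_i\}$ are compact.

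Maximize $F(\sum_i\theta_iu_i)$ over $u_i\in\mathcal A_i$ and weight vectors $\theta$. By (F1), $\mathbb EZ_i<0$. Hence the choice $u_i=e_i/|\mathbb EZ_i|$ and $\theta_i\propto\omega_i|\mathbb EZ_i|$ is feasible, and it has value $\mathbb P[\omega^TZ>0]>0$.

Take a maximizer $(\theta^*,u_1,\dots,u_m)$, and set $u:=\sum_i\theta^*_iu_i\neq0$. Let $I$ be the support of $\theta^*$ and fix $i\in I$. Since $\nabla F(u)\ne0$, the constraint $F(u_i)\le\varepsilon_i$ is active. The Lagrange condition for $u_i$ shows that $z_u$ is a multiple of $z_{u_i}$. Varying $\theta^*$ in the directions $\pm(e_i-\theta^*)$ gives $u_i^Tz_u=u^Tz_u=1$. Therefore $z_{u_i}=z_u$.

The forms $L_i:=u_i^T(\bar Z-z_u)=u_i^T\bar Z-1$ now have the required properties. If two of them coincide, we merge their weights and delete one index. □

Two stationary constraints with small failure probabilities must be close to each other.

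**Lemma 3.** *Let $L_1,L_2$ be distinct stationary forms of a regular vector, with $\mathbb EL_l=-1$ and $\mathbb P[L_l>0]=\varepsilon_l\le\varepsilon\le\varepsilon_0$. Then*

$$|\varepsilon_1-\varepsilon_2|\le4\varepsilon^2,\qquad\mathbb P[L_1>0\text{ or }L_2>0]\le\tfrac32\varepsilon+\varepsilon^2,\qquad\|L_1-L_2\|\le C\varepsilon.$$

*Proof.* The forms are linearly independent, since they are distinct and have the same nonzero mean. Let $K$ be the Ball body of $(L_1,L_2)$. By (F4), stationarity implies that the origin bisects the chords of $K$ on the lines $L_1=0$ and $L_2=0$.

After an area-preserving linear map, the endpoints of these chords are the corners of a square $[-s,s]^2$, and

$$L_1=\alpha_1(x_2+x_1),\qquad L_2=\alpha_2(x_2-x_1),\qquad\alpha_1,\alpha_2>0.$$

The corners are boundary points of $K$, so $K\subset\{|x_1|\le s\}\cup\{|x_2|\le s\}$. Let $b_0,b_1,b_2$ be the areas of the parts of $K$ above, to the right of, and to the left of the square. Then

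$$\varepsilon_l=2s^2+b_0+b_l,\quad l=1,2. \tag{6}$$

The part of $K$ below the square has area at least $1-2\varepsilon\ge1/2$. Thus $K$ contains a point $(\bar x,-s-h)$ with $|\bar x|\le s$ and $h\ge1/(4s)$. A supporting inequality at the corner $(s,-s)$ must therefore have the form

$$x_1-s\le\kappa(x_2+s),\qquad0\le\kappa\le(s-\bar x)/h.$$

This gives $b_1\le2s^2(s-\bar x)/h$. In the same way, $b_2\le2s^2(s+\bar x)/h$. Since $2s^2\le\varepsilon$,

$$b_1+b_2\le16s^4\le4\varepsilon^2.$$

The first claim follows from (6). For the second, the probability of the union is

$$3s^2+b_0+b_1+b_2\le\tfrac34(\varepsilon_1+\varepsilon_2)+\tfrac14(b_1+b_2).$$

For the third claim, Markov's inequality and (5) give

$$\|L_l\|\le C\,\mathbb E|L_l|=C\big(1+2\,\mathbb E(L_l)_+\big)\le C\big(1+2\sqrt\varepsilon\,\|L_l\|\big).$$

Hence $\|L_l\|\le C$ if $\varepsilon_0$ is small.

The cone $\{|x_1|\le-8\varepsilon x_2\}$ contains $K\cap\{x_2\le-s/(8\varepsilon)\}$. Its probability is therefore at least $1-2\varepsilon-2s^2/(8\varepsilon)\ge3/4$. Put $\lambda:=\alpha_1/\alpha_2$ and $N:=L_1-\lambda L_2=2\alpha_1x_1$. On this cone, $|x_2|\le2|x_2+x_1|$, and so $|N|\le32\varepsilon|L_1|$. Chebyshev's inequality for $L_1$ and (5) now give $\|N\|\le C\varepsilon$. Finally, $\mathbb EN=\lambda-1$, so

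$$\|L_1-L_2\|\le\|N\|+|\lambda-1|\,\|L_2\|\le C\varepsilon.\qquad\square$$

Next, we bound the concavity of the failure probability along a line of forms.

**Lemma 4.** *Let $(T,D)\in\mathbb R^2$ be regular with density $f$. Define*

$$g(s):=\mathbb P[T+sD>0],\qquad R:=\int|r|f(0,r)\,dr,$$

*and let $\lambda$ be the median of $D/|T|$ conditionally on $T<0$. Then*

$$-g''(0)\le\frac{2\big(R^2+g'(0)^2\big)}{1-g(0)}+2|\lambda g'(0)|.$$

*Proof.* Put $R_\pm:=\int r_\pm f(0,r)\,dr$, so that $R=R_++R_-$ and $g'(0)=R_+-R_-$. Let

$$B_\pm(s):=\mathbb P[\pm D>0,\ T+sD<0].$$

By (F4),

$$-B_+'(s)=\int_0^\infty rf(-sr,r)\,dr=\frac1{2h(s)^2}$$

for a positive convex function $h$. If $h'(0)>0$, then

$$B_+(0)=\int_0^\infty\frac{ds}{2h(s)^2}\le\int_0^\infty\frac{ds}{2(h(0)+sh'(0))^2}=\frac1{2h(0)h'(0)}.$$

Consequently,

$$B_+''(0)=\frac{h'(0)}{h(0)^3}\le\frac{2R_+^2}{B_+(0)}.$$

This is trivially true if $h'(0)\le0$. The same argument applies to $B_-$. Since $g=1-B_+-B_-$, we obtain

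$$-g''(0)\le\frac{2R_+^2}{B_+(0)}+\frac{2R_-^2}{B_-(0)}. \tag{7}$$

Now apply (7) with $D+\lambda T$ in place of $D$. The numbers $R_\pm$ are unchanged, and both denominators become $(1-g(0))/2$. Near zero, the function $g(s)$ becomes $g(s/(1+\lambda s))$, whose second derivative at zero is $g''(0)-2\lambda g'(0)$. The claim follows from $2(R_+^2+R_-^2)=R^2+g'(0)^2$. □

The last lemma will let us bound $R$ at an arbitrary budget by the pairwise estimates of Lemma 3.

**Lemma 5.** *Let $(T,W)\in\mathbb R\times\mathbb R^d$ be regular with density $f$ and mean $(-1,0)$, where $d\in\{1,2\}$. Let $U:=\min\{\ell_1,\ell_2\}$, where $\ell_1,\ell_2$ are linear functions on $\mathbb R^d$ with $\|\ell_l(W)\|\le\eta$. Then the density of $T$ is at most $C$ on $[-1/2,\infty)$, and*

$$-\int U(w)f(0,w)\,dw\le\mathbb P[T>U(W)]-\mathbb P[T>0]+C\eta^2.$$

*Proof.* Write $(T,W)$ as an affine image of a vector $x\in\mathbb R^{1+d}$ with zero mean and identity covariance, such that $T=\sigma x_1-1$ with $\sigma>0$. Then $|U(W)|\le\eta|x|$. For $t\ge-1/2$ and $j\in\{0,2,3\}$, (F3) gives

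$$\int|U(w)|^jf(t,w)\,dw\le\frac{C\eta^j}{\sigma}e^{-(1+t)/(C\sigma)}\le C\eta^j. \tag{8}$$

The case $j=0$ is the first claim.

Next, parametrize $\{t>-1\}$ by rays from the mean, writing its points as $(r-1,rw)$ with $r>0$. For fixed $w$, the function $\psi(r):=\log f(r-1,rw)$ is concave. By (F2),

$$\psi'(r)\le\frac{\psi(r)-\psi(0)}r\le\frac3r.$$

In the coordinates $(\tau,w)$ with $\tau:=1-1/r<1$, the density is $q(\tau,w)=r^{d+2}f(r-1,rw)$. Hence $(1-\tau)^7q(\tau,w)$ is nonincreasing in $\tau$. It follows that

$$q(\tau,w)\ge(1+7\tau)f(0,w)\quad\text{for }\tau<0,$$
$$q(\tau,w)\le f(0,w)+7\tau q(\tau,w)\quad\text{for }\tau>0.$$

In these coordinates, the events $T>0$ and $T>U(W)$ become $\tau>0$ and $\tau>U(w)$. Also, $\tau=T/(1+T)\le T$. Integrating the two inequalities gives

$$\mathbb P[U(W)<T\le0]\ge\int\big(U_--\tfrac72U^2\big)f(0,w)\,dw,$$
$$\mathbb P[0<T\le U(W)]\le\int U_+f(0,w)\,dw+7\,\mathbb E\big[T\,\mathbf 1(0<T\le U(W))\big].$$

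By (8), we have $\int U^2f(0,w)\,dw\le C\eta^2$, and the last expectation is at most

$$C\int_0^\infty t\min\{1,\eta^3/t^3\}\,dt\le C\eta^2.$$

The difference of the two probabilities is $\mathbb P[T>U(W)]-\mathbb P[T>0]$, which proves the lemma. □

We can now prove the main result. For a weight vector $\theta$, define

$$Q(\theta):=\sum\nolimits_i\theta_i\varepsilon_i+\sum\nolimits_{i<j}\theta_i\theta_j\varepsilon_i\varepsilon_j.$$

**Theorem 6.** *There is an absolute constant $C$ such that, for every $m$ and all levels $\varepsilon_1,\dots,\varepsilon_m$,*

$$\Big|\phi(\varepsilon_1,\dots,\varepsilon_m)-\max_\theta Q(\theta)\Big|\le C\max\nolimits_i\varepsilon_i^3.$$

*In particular,*

$$\Big|\phi(\varepsilon,\dots,\varepsilon)-\varepsilon-\frac{m-1}{2m}\varepsilon^2\Big|\le C\varepsilon^3. \tag{9}$$

*Proof.* By enlarging $C$, we may assume that all levels are below $\varepsilon_0$.

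*Upper bound.* Apply Lemma 2 and put $\varepsilon:=\max_{i\in I}\varepsilon_i$. By Lemma 3, all levels indexed by $I$ lie in $[\varepsilon-4\varepsilon^2,\varepsilon]$. Fix $\gamma\in(0,\varepsilon^2]$, and define

$$G(\theta):=\mathbb P[L_\theta>0]-\sum\nolimits_{l\in I}\theta_l\varepsilon_l-\gamma\big(1-|\theta|^2\big)$$

for weight vectors $\theta$ on $I$. This function is smooth and vanishes at the unit vectors. We show that $G\le0$ for a suitable $\gamma$.

Suppose that $G$ attains a positive maximum at $\theta$. Then $\theta_i,\theta_j>0$ for some $i\ne j$. Set

$$T:=L_\theta,\qquad W_i:=T-L_i,\qquad W_j:=T-L_j,\qquad D:=L_i-L_j.$$

The forms $W_i,W_j,D$ have mean zero, and their norms are at most $C\varepsilon$ by Lemma 3. From $G(\theta)>0$ and (4), the number $p:=\mathbb P[T>0]$ satisfies

$$\varepsilon-4\varepsilon^2\le p\le e\varepsilon.$$

Let $W$ be a basis of the span of $W_i$ and $W_j$. Since $\mathbb ET=-1$, the form $T$ lies outside this span. Hence $(T,W)$ is regular, with some density $f$. For a function $H$ of $W$, write $\mathcal J(H):=\int H(w)f(0,w)\,dw$.

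For $l\in\{i,j\}$, the first-order condition in the directions $\pm(e_l-\theta)$ reads

$$\mathcal J(W_l)=\sum\nolimits_{l'\in I}\theta_{l'}\varepsilon_{l'}-\varepsilon_l+2\gamma\big(\theta_l-|\theta|^2\big).$$

Therefore $|\mathcal J(W_l)|\le6\varepsilon^2$. Let $g(s):=\mathbb P[T+sD>0]$. Using also the second-order condition in the direction $e_i-e_j$, we get

$$|g'(0)|=|\mathcal J(W_j)-\mathcal J(W_i)|\le12\varepsilon^2,\qquad4\gamma\le-g''(0). \tag{10}$$

We now estimate the quantities $R$ and $\lambda$ of Lemma 4. Put $U:=\min\{W_i,W_j\}$. The event $T>U$ is the union of the events $L_i>0$ and $L_j>0$. Lemmas 3 and 5 give

$$-\mathcal J(U)\le\tfrac32\varepsilon-p+C\varepsilon^2\le\tfrac12\varepsilon+C\varepsilon^2.$$

Since $|D|=W_i+W_j-2U$, it follows that

$$R=\mathcal J(|D|)\le\varepsilon+C\varepsilon^2.$$

By Lemma 5, there is an absolute constant $t_0>0$ with $\mathbb P[-t_0<T<0]\le1/10$. By Chebyshev's inequality, $\mathbb P[|D|>C\varepsilon]\le1/10$. Since $1/5<(1-p)/2$, the conditional median satisfies $|\lambda|\le C\varepsilon/t_0$.

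Substituting these estimates and (10) into Lemma 4 yields

$$4\gamma\le2\varepsilon^2+C_1\varepsilon^3,$$

where $C_1>0$ is absolute and does not depend on $\gamma$. Choose $\gamma:=\varepsilon^2/2+C_1\varepsilon^3$, which is at most $\varepsilon^2$ if $\varepsilon_0$ is small. The last inequality is then false, so $G\le0$.

Finally, $1-|\theta|^2=2\sum_{i<j}\theta_i\theta_j$, and $\varepsilon^2\le\varepsilon_i\varepsilon_j+8\varepsilon^3$ for $i,j\in I$. Thus $G(\theta^*)\le0$ gives

$$\mathbb P[\omega^TZ>0]\le Q(\theta^*)+C\varepsilon^3.$$

*Lower bound.* Let $\theta$ maximize $Q$. We discard the indices outside its support by giving them weight zero and setting $Z_i:=-1$. On the support, the partial derivatives

$$\partial_iQ(\theta)=\varepsilon_i\Big(1+\sum\nolimits_{j\ne i}\theta_j\varepsilon_j\Big)$$

have a common value $\Lambda\le2\max_i\varepsilon_i$. We deduce in turn that $\varepsilon_i\le\Lambda$, that $\varepsilon_i=\Lambda+O(\Lambda^2)$, and that

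$$\varepsilon_i=\Lambda-(1-\theta_i)\Lambda^2+O(\Lambda^3),\qquad Q(\theta)=\Lambda-\tfrac12(1-|\theta|^2)\Lambda^2+O(\Lambda^3).$$

For $c:=(1-a,a\theta)$, expanding the products gives

$$v_i(c)=a-(1-\theta_i)a^2+O(a^3),\qquad1-v_0(c)=a-\tfrac12(1-|\theta|^2)a^2+O(a^3).$$

All implied constants are absolute. Take $a:=\Lambda-C_2\Lambda^3$ with $C_2$ a large absolute constant. If $\varepsilon_0$ is small, then $v_i(c)\le\varepsilon_i$ for every $i$, and Lemma 1 gives $\phi\ge Q(\theta)-C\Lambda^3$.

For equal levels, $Q$ is maximized by the uniform weights, which gives (9). □

Theorem 6 also shows how far a linear chance constraint can be from convex. Under Assumption 1, the convex hull of $\{(u,b):\mathbb P^0[u^T\xi>b]\le\varepsilon\}$ lies in the corresponding set at level $\varepsilon+\varepsilon^2/2+C\varepsilon^3$. This holds in every dimension, and the coefficient $1/2$ cannot be lowered.

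There is a geometric form as well. Let $Z$ have a centered log-concave density on $\mathbb R^m$, and let $\varepsilon<1/e$. Its convex floating body at level $\varepsilon$ is the polar of the compact set $\mathcal A:=\{u:\mathbb P[u^TZ>1]\le\varepsilon\}$. Each boundary point of the convex hull of $\mathcal A$ is a convex combination of $m$ points of $\mathcal A$. Hence every supporting hyperplane of the floating body cuts off mass at most

$$\varepsilon+\frac{m-1}{2m}\varepsilon^2+C\varepsilon^3.$$

The uniform distribution on a simplex attains the second-order term. Indeed, the events in Lemma 1 depend only on the vector $((1-c_l)E_l)_l$ divided by the sum of its entries, which is uniform on an $m$-simplex.

For two constraints, the examples of Lemma 1 are exactly extremal.

**Theorem 7.** *Let $0<\varepsilon_2\le\varepsilon_1<1/e$. If $\varepsilon_2\ge\varepsilon_1(1-\varepsilon_1)$, then*

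$$\phi(\varepsilon_1,\varepsilon_2)=1-\frac{\varepsilon_1\varepsilon_2}{\big(1-\sqrt{1-\varepsilon_1-\varepsilon_2}\big)^2}. \tag{11}$$

*Otherwise, $\phi(\varepsilon_1,\varepsilon_2)=\varepsilon_1$.*

*Proof.* At $\varepsilon_2=\varepsilon_1(1-\varepsilon_1)$, formula (11) equals $\varepsilon_1$. Since $\phi$ is monotone and at least $\varepsilon_1$, it suffices to prove (11).

Put $a:=1-\sqrt{1-\varepsilon_1-\varepsilon_2}$. The hypothesis gives $a\ge\varepsilon_1$, and

$$\bar c:=(1-a,\ 1-\varepsilon_2/a,\ 1-\varepsilon_1/a)$$

is a weight vector with $v(\bar c)=(\varepsilon_1\varepsilon_2/a^2,\varepsilon_1,\varepsilon_2)$. Lemma 1 gives the lower bound.

For the upper bound, define a positively homogeneous function of $V\in(0,\infty)^3$ by

$$\Phi(V):=\max_c\ \prod\nolimits_{l=0}^2V_l^{c_l}(1-c_l)^{-(1-c_l)}, \tag{12}$$

where $c$ ranges over weight vectors. The logarithm of the objective is strictly concave. Its unique maximizer is characterized by $V_l(1-c_l)\le\tau$ for some $\tau>0$, with equality whenever $c_l>0$. Writing $\Pi:=\prod_l(1-c_l)>0$ and using the envelope theorem, we get

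$$\Phi(V)=\tau/\Pi,\qquad\partial_l\Phi(V)=c_l(1-c_l)/\Pi.$$

In particular, if $c$ is not a unit vector, then $\Phi(v(c))=1$ with maximizer $c$.

For $\{i,j,l\}=\{0,1,2\}$, we have

$$\Pi=(1-c_l)(c_l+c_ic_j)=(c_i+c_j)(1-c_i)(1-c_j).$$

These two expressions show that

$$\partial_l\Phi\le1\le\partial_i\Phi+\partial_j\Phi. \tag{13}$$

Apply Lemma 2. If $|I|=1$, we are done, since $\varepsilon_1=a-a\bar c_2\le a-\bar c_1\bar c_2=1-v_0(\bar c)$. Otherwise, put $L_0:=-L_{\theta^*}$ and $V_l:=\mathbb P[L_l>0]$. We claim that $\Phi(V)\ge1$.

Let $K$ be the Ball body of $(L_1,L_2)$. The origin bisects its chords on the three lines $L_l=0$. We prove $\Phi(V)\ge\operatorname{area}(K)$ for every convex body with this property, where $V_l=\operatorname{area}(K\cap\{L_l>0\})$. We may assume that $K$ is strictly convex, by adding a small multiple of $|\cdot|$ to its gauge and passing to the limit.

The three lines cut the plane into six sectors. These lie alternately in one and in two of the half-planes $\{L_l>0\}$; call them *single* and *double*. The endpoints of the chords form a centrally symmetric convex hexagon. Extend the three sides of the hexagon that lie in double sectors to form a triangle $\Delta$. By convexity, $K$ contains $\Delta$ within each double sector, and is contained in $\Delta$ within each single sector.

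Let $z_0,z_1,z_2$ be the barycentric coordinates of the origin in $\Delta$. Each half-plane $\{L_l>0\}$ cuts off one vertex, which we label $l$, along a chord bisected by the origin. It therefore contains the fractions $2z_i,2z_j\le1$ of the two edges at that vertex, and the fraction $4z_iz_j$ of the area. This fraction equals $v_l(c)$ for the weight vector $c:=(1-2z_l)_l$. Hence $\Phi(V)$ equals the total area for $\Delta$.

To pass from $\Delta$ to $K$, we remove area from single sectors and add area to double sectors. By (13), neither operation decreases the difference between $\Phi(V)$ and the total area. This proves the claim.

Now $V_1=v_1(\bar c)$ and $V_2=v_2(\bar c)$. Suppose that $V_0<v_0(\bar c)$. The objective in (12) is then less than one at every $c\ne\bar c$, because $\bar c$ is the unique maximizer for $v(\bar c)$. It is also less than one at $\bar c$, because $\bar c_0>0$. This contradicts the claim. Therefore

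$$\mathbb P[\omega^TZ>0]\le1-V_0\le1-v_0(\bar c).\qquad\square$$

## III. Finite-Sample Guarantee and Examples

We now return to the QCQP. Let $\mathcal F(\varepsilon)$ be the set of matrices $X\succeq0$ that satisfy (2), and let $\hat{\mathcal F}$ be the feasible set of problem (3).

**Theorem 8.** *Suppose that Assumption 1 holds. Let $\varepsilon:=1-k/S\in(0,1/2)$, let $\eta,\delta\in(0,1)$, and put $\varepsilon_\pm:=(1\pm\eta)\varepsilon$. If*

$$S\ge\frac{4\log(2m/\delta)}{\eta^2\varepsilon},$$

*then, with probability at least $1-\delta$,*

$$\mathcal F(\varepsilon_-)\subset\hat{\mathcal F}\subset\mathcal F\big(\varepsilon_++\tfrac12\varepsilon_+^2+C\varepsilon_+^3\big).$$

*Proof.* Define $q_i^\pm:=\min\{t:\mathbb P^0[\xi_i>t]\le\varepsilon_\pm\}$.

If $\xi_i^{(k)}<q_i^+$, then at most $\varepsilon S$ samples lie in $\{\xi_i\ge q_i^+\}$, a set of probability at least $\varepsilon_+$. If $\xi_i^{(k)}>q_i^-$, then more than $\varepsilon S$ samples lie in $\{\xi_i>q_i^-\}$, a set of probability at most $\varepsilon_-$. By the Chernoff bound, each of these events has probability at most $\exp(-\eta^2\varepsilon S/4)\le\delta/(2m)$.

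Hence, with probability at least $1-\delta$, we have $q_i^+\le\xi_i^{(k)}\le q_i^-$ for all $i$. The first inclusion follows by taking $\omega=e_i$ in (2). The second follows from (9). □

Thus a solution of the single SDP (3) meets all budgets at nearly the nominal level, including budgets chosen after the samples are seen. It also costs no more than any matrix that satisfies (2) at level $\varepsilon_-$. The solution of [2] belongs to $\hat{\mathcal F}$, so it has the same simultaneous feasibility guarantee. Since the inclusions hold for rank-one matrices in particular, they apply to problem (1) whether or not its relaxation is exact.

Three examples complement these results.

*Size of the loss.* For two constraints at level $0.05$, Theorem 7 gives the worst case $0.05066$ to five decimals, while the union bound gives $0.1$. For many constraints, take $c_i=a/m$ in Lemma 1. As $m\to\infty$, the individual level tends to $ae^{-a}$, and the failure probability of the uniform budget tends to $1-e^{-a}$. At level $0.05$, this limit is about $0.05134$. The expansion (9) without its remainder gives $0.05125$, while the bound (4) gives about $0.136$.

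*Random weights.* It was conjectured in [2] that the empirical quantile condition, once it holds for the unit vectors, holds for most random weight vectors. This is false even for log-concave distributions.

Take the preceding example with $a\in(0,1)$, $\xi=Z$ and $y(X)=0$. A uniformly random weight vector satisfies $\mathbb E|\omega|^2=2/(m+1)$. Hence $\omega^TZ-(1-a)(1-E_0)\to0$ in probability as $m\to\infty$. For all but a vanishing fraction of the weights, the failure probability is therefore $1-e^{-a}+o(1)$. Fix $k/S$ so that

$$ae^{-a}<1-k/S<1-e^{-a},$$

and take $m$ and then $S$ large. By the law of large numbers, with high probability every unit vector passes the empirical condition, while all but an arbitrarily small fraction of the weight vectors fail it.

*Need for an assumption.* Let $n=m$, $M_0=I$ and $M_i=e_ie_i^T$, and let $\xi$ be uniform on $\{e_1,\dots,e_m\}$. Both problem (3) and the formulation of [2] set $y_i(X)=0$ for every $e_i$ that is absent from the sample. If $S\le m/2$, the uniform budget on those coordinates fails with probability at least $1/2$. So the logarithmic sample size in Theorem 8 does not hold for arbitrary distributions.

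## IV. Conclusion

For log-concave uncertainty, and more generally under Assumption 1, the individual chance constraints control every budget with no first-order loss. We determined the second-order loss for any number of constraints and any levels, and the exact loss for two constraints. We have not computed the absolute constant in the third-order remainder.

We conjecture that the examples of Lemma 1 are exactly extremal for every $m$. For equal levels, this would mean that

$$\phi(\varepsilon,\dots,\varepsilon)=1-(1-a)^m\quad\text{when}\quad\varepsilon=ma(1-a)^{m-1},\quad0<a<1/m.$$

Theorem 7 proves this for $m=2$ and $\varepsilon<1/e$, and Theorem 6 proves it up to $O(\varepsilon^3)$ for all $m$. The exact statement for $m\ge3$ remains open.
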